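# Exact growth rate and infinite-order transition in asymmetric tree correlation testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local algorithms for sparse graph alignment rest on testing whether two Galton–Watson trees, with mean degrees λs and λs′, are correlated. Maier and Massoulié showed that one-sided tests exist precisely when the log-likelihood ratio grows at least like (λss′)^d in the depth d. We replace this lower bound by a limit theorem: the normalized log-likelihood ratio converges almost surely to κW, where κ is a constant and W is the martingale limit of the hidden intersection tree. This gives the optimal trade-off between power and type-I-error exponent. For all λ above an absolute constant, we then determine κ up to a bounded power of λss′. In particular, as ss′ decreases to Otter's constant α at fixed λ, κ has exact order (λα)^{−K/√(ss′−α)}, with an explicit K ≈ 2.343.**

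***Index Terms*—graph alignment, tree correlation testing, error exponents, Otter's constant**

## I. Introduction

Graph alignment asks for the hidden node correspondence between two correlated graphs. Neighborhoods in sparse Erdős–Rényi graphs resemble Galton–Watson trees, so deciding whether two nodes correspond leads to a hypothesis test on pairs of trees.

Our starting point is Theorem 1 of Maier and Massoulié [1], which extends [2] to asymmetric models. It characterizes one-sided testability by the divergence of a relative entropy, and by a lower bound on the growth of the likelihood ratio. Following the numerical study [3], it was proved in [4], and in [5] for the asymmetric model, that testing is impossible if $ss'\le\alpha\approx0.338$ and possible if $ss'>\alpha$ and $\lambda\ge\lambda_0(s,s')$. The same threshold governs the algorithms of [6], [7].

These results establish when the likelihood ratio explodes, but they do not determine how fast. We find the exact growth law for all parameters (Theorem 1), and the size of its constant throughout the region $ss'>\alpha$, $\lambda\ge\lambda_0$, with $\lambda_0$ absolute (Theorem 2).

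The constant vanishes at the threshold with an essential singularity, of the kind predicted by Derrida and Retaux for a depinning model [8], [9]. As in the solvable version [10] of that model, the singularity comes from the time a recursion spends in a bottleneck.

### A. Correlated tree model

Fix $\lambda>0$ and $s,s'\in(0,1]$, and write
$$x:=ss',\qquad \mu:=\lambda ss'.$$
Let $\mathrm{GW}_a$ be the law of an unlabeled rooted Galton–Watson tree with $\mathrm{Poi}(a)$ offspring. We use the two hypotheses of [1].

*a) Independent model $\mathbb P_0$:* The trees $t\sim\mathrm{GW}_{\lambda s}$ and $t'\sim\mathrm{GW}_{\lambda s'}$ are independent.

*b) Correlated model $\mathbb P_1$:* Draw an intersection tree $\tau^*\sim\mathrm{GW}_\mu$. To build $t$, give each node of $\tau^*$ another $\mathrm{Poi}(\lambda s(1-s'))$ children, each carrying a $\mathrm{GW}_{\lambda s}$ tree. Build $t'$ from $\tau^*$ in the same way with $s$ and $s'$ exchanged. All these draws are independent.

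Equivalently, under $\mathbb P_1$ the two trees are the root clusters of two independent bond percolations, with parameters $s$ and $s'$, on one $\mathrm{GW}_\lambda$ tree. Both models have the same marginals.

### B. Goal: The rate of one-sided testing

**Definition 1.** A *test at depth $d$* is a $[0,1]$-valued function $g$ of the two trees truncated at depth $d$. Its type-I-error is $\mathbb E_0g$ and its power is $\mathbb E_1g$. It is a *$q$-test* if $\mathbb E_0g\le1/q$ and $\mathbb E_1g\ge1/2$. A sequence $(g_d)_d$ is *one-sided* if $\mathbb E_0g_d\to0$ and $\liminf_d\mathbb E_1g_d>0$.

We want to know how small the type-I-error can be at a given depth and power.

### C. Notations

- $\mathcal X_d$ is the countable set of finite unlabeled rooted trees of depth at most $d$, and $|\beta|$ is the number of nodes of $\beta$. The laws of the truncations of $t$ and $t'$ on $\mathcal X_d$ are $\nu_d$ and $\nu_d'$. Norms $\|\cdot\|_p$ refer to $\mathbb P_0$.

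- $L_d$ is the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ at depth $d$, and $\mathrm{KL}_d:=\mathbb E_1\log L_d$. By data processing, every test at depth $d$ satisfies
$$\mathrm{KL}_d\ge\mathbb E_1[g]\log(1/\mathbb E_0[g])-\log2.\tag{1}$$

- $\mathcal L_d(\tau^*)$ is generation $d$ of $\tau^*$, $Z_d$ is its size, and $p_{\rm ext}$ is the extinction probability of $\tau^*$. For $\mu>1$, let $W:=\lim_d\mu^{-d}Z_d$. It is classical [11, Ch. I] that $\mathbb EW=1$, $\mathbb P(W=0)=p_{\rm ext}$, $W$ has no atom in $(0,\infty)$, and
$$\mathbb E(Z_d-\mu^dW)^2=\mu^d/(\mu-1).\tag{2}$$

- Let $F_d(x):=\sum_{\beta\in\mathcal X_d}x^{|\beta|}$ and $\Phi_d(x):=F_d(x)/x$. Since a tree is a multiset of child trees,
$$F_{d+1}(x)=xe^{F_d(x)+Q_d(x)},\qquad Q_d(x):=\sum_{j\ge2}F_d(x^j)/j.\tag{3}$$
Because $\Phi_d(x^j)\le\Phi_d(x)$, this gives for $x<1$
$$\Phi_{d+1}\le b^{\Phi_d}<\infty,\qquad b:=1/(1-x).\tag{4}$$

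- $F$ and $Q$ are the increasing limits of $F_d$ and $Q_d$. Otter's constant $\alpha=0.3383\ldots$ is the radius of convergence of $F$, and $F(\alpha)=1$ [12]. Hence $Q$ is analytic for $|x|<\sqrt\alpha$. We set
$$K:=\pi\sqrt{\frac{2}{1/\alpha+Q'(\alpha)}}\approx2.343.$$

- $\log^*y$ is the number of times the logarithm must be applied to $y$ to reach a value at most 1, with $\log^*\infty=\infty$. We write $y_+:=\max(y,0)$ and use $0^0=1$.

## II. From testability to exact rates

**Theorem 1.** *If $\mu\le1$, no one-sided test exists. If $\mu>1$, the limit $\kappa:=\lim_d\mu^{-d}\mathrm{KL}_d$ exists in $[0,\infty)$, and the following hold.*

*(i) There is $C=C(\lambda,s,s')$ such that for all $d$,*
$$\mathbb E_1\big[(\log L_d-\kappa\mu^dW)^2\big]\le C\mu^d.$$
*Moreover, $\mu^{-d}\log L_d\to\kappa W$ almost surely under $\mathbb P_1$.*

*(ii) For every $u>0$, the largest power of a test at depth $d$ with type-I-error at most $\exp(-u\mu^d)$ converges to $\mathbb P(\kappa W>u)$.*

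*(iii) One-sided tests exist if and only if $\kappa>0$. In that case, the largest asymptotic power of a one-sided test is exactly $1-p_{\rm ext}$.*

**Remark 1.** Point (iv) of [1, Theorem 1] states that $\liminf_d\mu^{-d}\log L_d\ge C>0$ with probability at least $1-p_{\rm ext}$. That constant has to be read as random, as in [2]. Indeed, conditioning on $Z_j=1$ for large $j$ shows that $W$ takes arbitrarily small positive values. Point (i) identifies the constant as $\kappa W$.

### A. Properties of the likelihood ratio

The proof in [1] bounds $L_d$ from below by keeping only the true matching. We show that the loss incurred at each node is bounded in $L^2$, uniformly in the depth.

Under $\mathbb P_1$, let $R_d$ be $\log L_d(t,t')$ minus the sum of $\log L_{d-1}$ over the pairs of subtrees rooted at the first generation of $\tau^*$.

**Lemma 1.** *Let $\mu>1$. Then $\sup_d\mathbb E_1R_d^2<\infty$, and $r_d:=\mathbb E_1R_d=\mathrm{KL}_d-\mu\mathrm{KL}_{d-1}$ satisfies*
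$$-\mu\log(e\lambda)\le r_d\le1+\log(1+\mu).$$

*Proof.* List the child trees $t_1,\dots,t_c$ and $t_1',\dots,t'_{c'}$ of the two roots in independent uniform orders. Let $M^*$ be the true partial matching between the lists.

For a partial matching $M$ of size $k$, divide the $\mathbb P_1$-probability of the lists together with $\{M^*=M\}$ by the $\mathbb P_0$-probability of the lists. The result is
$$w(M)=e^\mu\lambda^{-k}(1-s')^{c-k}(1-s)^{c'-k}\prod_{(i,j)\in M}L_{d-1}(t_i,t'_j).$$
Thus $L_d=\sum_Mw(M)$, which is Proposition 1 of [1], and $w(M)/L_d$ is the posterior law of $M^*$. With $k=|M^*|$, we obtain $R_d=\xi+U$, where
$$\xi=\mu-k\log\lambda+(c-k)\log(1-s')+(c'-k)\log(1-s),\qquad U=\log\frac{L_d}{w(M^*)}\ge0.$$

The variable $\xi$ is square integrable, and its law does not depend on $d$. Given the lists, the mean of $e^U$ is at most the number of partial matchings, hence at most $2^{cc'}$. Therefore $\mathbb P_1(U>cc'+y)\le e^{-y}$ for $y>0$. This proves the $L^2$ bound. By induction, $\log L_d$ is integrable, and the formula for $r_d$ follows.

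Since $(1-y)\log(1-y)\ge-y$, we have $r_d\ge\mathbb E_1\xi\ge-\mu\log(e\lambda)$.

For the upper bound, note that $\mathrm{KL}_d$ is the mutual information of the two truncated trees. Each tree is a function of $k$, of its $k$ matched child trees, and of its own independent noise. Data processing gives $\mathrm{KL}_d\le H(k)+\mu\mathrm{KL}_{d-1}$, where $H$ is Shannon entropy. The geometric law maximizes entropy at a given mean, so $H(k)\le1+\log(1+\mu)$. □

As $\mathrm{KL}_0=0$, we have $\mu^{-d}\mathrm{KL}_d=\sum_{j=1}^dr_j\mu^{-j}$. Hence $\kappa=\sum_{j\ge1}r_j\mu^{-j}$ exists, and for every $d\ge0$,
$$\mathrm{KL}_d-\frac{\mu\log(e\lambda)}{\mu-1}\ \le\ \kappa\mu^d\ \le\ \mathrm{KL}_d+\frac{1+\log(1+\mu)}{\mu-1}.\tag{5}$$

### B. Proof of Theorem 1

*Proof of (i).* For $v\in\tau^*$, let $R_j(v)$ be $R_j$ evaluated on the subtrees rooted at $v$. Iterating the definition of $R_d$ gives
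$$\log L_d=\sum_{j=1}^d\ \sum_{v\in\mathcal L_{d-j}(\tau^*)}R_j(v).$$
Consequently, $\log L_d-\kappa\mu^dW$ equals
$$\sum_{j=1}^d\sum_{v\in\mathcal L_{d-j}(\tau^*)}(R_j(v)-r_j)+\sum_{j=1}^dr_j(Z_{d-j}-\mu^{d-j}W)-W\sum_{j>d}r_j\mu^{d-j}.$$

For fixed $j$ and given $Z_{d-j}$, the variables $R_j(v)$ are independent copies of $R_j$. By Lemma 1 and (2), the $j$-th terms of the first two sums have $L^2(\mathbb P_1)$-norm at most $C\mu^{(d-j)/2}$. The last term has bounded norm. The triangle inequality gives the stated bound. Chebyshev's inequality and Borel–Cantelli then give almost sure convergence. □

*Proof of (ii).* By Markov's inequality, the test $\mathbb 1\{\log L_d>u\mu^d\}$ has type-I-error at most $e^{-u\mu^d}$. Its power tends to $\mathbb P(\kappa W>u)$, because $\kappa W$ has no positive atom.

Conversely, if $\mathbb E_0g\le e^{-u\mu^d}$ and $0<\varepsilon<u$, then
$$\mathbb E_1g\le\mathbb P_1\big(\log L_d>(u-\varepsilon)\mu^d\big)+e^{-\varepsilon\mu^d}.$$
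Let $d\to\infty$ and then $\varepsilon\to0$. □

*Proof of (iii) and of the case $\mu\le1$.* Let $\mu>0$ be arbitrary, assume $\mathbb E_0g_d\to0$, and fix $j$. On $\{Z_j=0\}$, the nodes of $t$ and $t'$ at depth $j$ carry independent Galton–Watson trees, exactly as under $\mathbb P_0$. So for $d\ge j$,
$$\mathbb E_1[g_d\mathbb 1_{Z_j=0}]\le\mathbb E_0[L_jg_d].$$
The right side tends to 0 because $L_j$ is integrable. Letting $j\to\infty$ gives $\limsup_d\mathbb E_1g_d\le1-p_{\rm ext}$. This settles the case $\mu\le1$.

Now let $\mu>1$. If $\kappa>0$, the tests $\mathbb 1\{L_d>d\}$ attain this bound, by (i). If $\kappa=0$, then $\mathrm{KL}_d$ is bounded by (5), and (1) excludes one-sided tests. □

## III. The size of the growth constant

For $x\le\alpha$ no one-sided test exists [4], [5], so $\kappa=0$. Our main theorem describes the other side of the threshold.

**Theorem 2.** *There are absolute constants $\lambda_0$ and $C$ such that, for all $\lambda\ge\lambda_0$ and all $s,s'\in(0,1]$ with $ss'>\alpha$, we have $\kappa>0$ and*
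$$\left|\log_\mu\frac1\kappa-\frac K{\sqrt{ss'-\alpha}}-\Gamma\right|\le C,\qquad\text{where }\ \Gamma:=\Big(\log^*\lambda-\log^*\frac1{1-ss'}\Big)_+.$$
*In particular, for fixed $\lambda\ge\lambda_0$, the ratio of $\kappa$ to*
$$\exp\Big(-\frac{K\log(\lambda\alpha)}{\sqrt{ss'-\alpha}}\Big)$$
*stays between two positive constants as $ss'\downarrow\alpha$.*

By (5), $\log_\mu(1/\kappa)$ is essentially the depth at which $\mathrm{KL}_d$ overtakes $\log\lambda$. The second moment of $L_d$ needs about $K/\sqrt{x-\alpha}$ generations to exceed a large constant, and about $\Gamma$ more to reach $\lambda$. This will bound $\kappa$ from above.

The lower bound is harder, because a large second moment could come from rare events. We rule this out by extracting from $L_d$ a statistic that keeps half of the second moment and has a bounded fourth moment, however close $x$ is to $\alpha$.

### A. Properties of the orthogonal expansion

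The child trees of the root of $t$, truncated at depth $d$, form a Poisson process on $\mathcal X_d$ with intensity $\lambda s\nu_d$. Let $I_k$ be its $k$-fold compensated integral, recalled in Appendix A, and define $I'_k$ likewise for $t'$.

For $g_1,\dots,g_k\in L^2(\nu_d\otimes\nu_d')$, define a function on $\mathcal X_{d+1}^2$ by
$$J_k(g_1,\dots,g_k):=\lambda^{-k}(I_k\otimes I_k')\Big(\prod_{i=1}^kg_i(u_i,v_i)\Big),\qquad J_0:=1.$$
Here $I_k$ acts on the variables $u_i$ and $I_k'$ on the variables $v_i$. The map $J_k$ is symmetric and multilinear.

**Lemma 2.** *Let $\lambda\ge1$.*

*(a) For every even $p\ge2$,*
$$\|J_k(g_1,\dots,g_k)\|_p\le(pk)^{2k}\prod_{i=1}^k\big(\|g_i\|_2+\lambda^{-1/6}\|g_i\|_p\big).$$

*(b) If $g$ is square integrable under both models, then*
$$\mathbb E_0J_1(g)^2=x\|g\|_2^2,\qquad\mathbb E_1J_1(g)=x\mathbb E_1g,\qquad\mathrm{Var}_1J_1(g)\le2x\|g\|_2^2+\lambda^{-1}\mathbb E_1g^2.$$

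The next statement is the diagonalization of [4, Theorem 4] and [5, Theorem 4.7], in the recursive form that we need.

**Proposition 1.** *For $x<1$ we have $L_d=\sum_{\beta\in\mathcal X_d}\varphi_{d,\beta}$ in $L^2(\mathbb P_0)$, where the $\varphi_{d,\beta}$ are orthogonal and $\|\varphi_{d,\beta}\|_2^2=x^{|\beta|-1}$. If the root of $\beta$ has child trees $\gamma_1,\dots,\gamma_k$, with multiplicities $(m_\gamma)_\gamma$, then*
$$\varphi_{d+1,\beta}=\frac{J_k(\varphi_{d,\gamma_1},\dots,\varphi_{d,\gamma_k})}{\prod_\gamma m_\gamma!}.\tag{6}$$

Both results are proved in Appendix A. By Proposition 1 and Jensen's inequality,
$$\|L_d\|_2^2=\Phi_d,\qquad\mathrm{KL}_d\le\log\Phi_d.\tag{7}$$

Now fix $V\ge e$, and for $x\in(\alpha,1/2]$ let
$$D:=\min\{d:F_d(x)\ge V\}.$$

**Lemma 3.** *There is $C=C(V)$ such that for all $x\in(\alpha,1/2]$,*
$$F_D\le C,\qquad|D-K/\sqrt{x-\alpha}|\le C,$$
*and the product of any $\ell$ of the numbers $F_0,\dots,F_{D-1}$ is at most $(\ell+1)^C$.*

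The proof is in Appendix B.

### B. A statistic with bounded fourth moment

Restricting a family of trees in order to control moments is an idea also used in [6]. A fixed cap on degrees would move the threshold away from $\alpha$. We therefore allow all degrees, but require large ones to be sparse.

**Definition 2.** For an integer $k_0\ge1$, let $\chi(k):=k^2\mathbb 1_{k>k_0}$. The *overflow* of a tree $\beta$ with child trees $\gamma_1,\dots,\gamma_k$ is defined recursively by
$$y(\beta):=\Big(\chi(k)-1+\sum_{i=1}^ky(\gamma_i)\Big)_+.$$

In the language of parking on trees [13], a node with $k$ children receives $\chi(k)$ cars. Each node holds one car, and $y(\beta)$ cars leave through the root.

**Lemma 4.** *There is $k_0=k_0(V)$ such that for all $x\in(\alpha,1/2]$,*
$$\sum_{\beta\in\mathcal X_D:\ y(\beta)=0}x^{|\beta|}\ge F_D(x)/2.$$

The proof is in Appendix C. We fix this $k_0$.

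**Proposition 2.** *There is $A=A(V)\ge1$ such that for all $x\in(\alpha,1/2]$ and $\lambda\ge A^6$, the function $g:=\sum_{\beta\in\mathcal X_D:\,y(\beta)=0}\varphi_{D,\beta}$ satisfies*
$$x\mathbb E_1g=x\|g\|_2^2\ge V/2,\qquad\|g\|_4\le A.$$

*Proof.* The first claim follows from Proposition 1, Lemma 4 and $\mathbb E_1g=\mathbb E_0[L_Dg]$. For the second, set
$$g_{d,y}:=\sum_{\beta\in\mathcal X_d:\ y(\beta)=y}\varphi_{d,\beta},\qquad A_d:=\sum_{y\ge0}2^{-y}\|g_{d,y}\|_4.$$

A multiset of $k$ child trees has $k!/\prod_\gamma m_\gamma!$ orderings, and $J_k$ is continuous in $L^2$ by Lemma 2(a). So (6) gives the finite sum
$$g_{d+1,y}=\sum_{k\ge0}\frac1{k!}\sum_{\substack{y_1,\dots,y_k\ge0\\(\chi(k)-1+\sum_iy_i)_+=y}}J_k(g_{d,y_1},\dots,g_{d,y_k}).$$
In each term, $2^{-y}\le2^{1-\chi(k)}\prod_i2^{-y_i}$. For $d\le D$, Lemma 3 gives
$$\sum_y2^{-y}\|g_{d,y}\|_2\le2\sqrt{\Phi_D}\le C_1,$$
with $C_1$ depending only on $V$. Lemma 2(a) with $p=4$ now yields
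$$A_{d+1}\le\sum_{k\ge0}2^{1-\chi(k)}(4k)^{2k}\big(C_1+\lambda^{-1/6}A_d\big)^k.$$

Define $A:=\sum_k2^{1-\chi(k)}(4k)^{2k}(C_1+1)^k$, which is finite because $\chi(k)=k^2$ for large $k$. We have $A_0=1\le A$. If $\lambda\ge A^6$, induction gives $A_d\le A$ for all $d\le D$. Finally, $\|g\|_4=\|g_{D,0}\|_4\le A_D$. □

Once a moderately good test is available, it can be improved quickly. Passing a test to the next depth through a centered count of pairs follows [4]. The high moments in Lemma 2 make the gain stretched-exponential.

**Lemma 5.** *There is an absolute constant $q_0\ge10^{10}$ with the following property. If $x>\alpha$, $q_0\le q\le\lambda^{1/3}$, and a $q$-test exists at depth $d$, then an $\exp(q^{1/5})$-test exists at depth $d+1$.*

*Proof.* Let $g$ be the $q$-test, and consider $\mathbb 1\{J_1(g)>1/12\}$. We have $\|g\|_2^2\le1/q$. Lemma 2(b) gives $\mathbb E_1J_1(g)\ge1/6$ and $\mathrm{Var}_1J_1(g)\le3/q$. The power is therefore at least $1-432/q\ge1/2$.

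Choose an even $p\in[q^{1/5},q^{1/5}+2]$. Lemma 2(a) gives $\|J_1(g)\|_p\le2p^2q^{-1/2}$. So the type-I-error is at most $(24p^2q^{-1/2})^p$, which is at most $e^{-p}$ if $q_0$ is large enough. □

### C. Proof of Theorem 2

Fix $V:=24q_0$. From now on all constants are absolute, and $\lambda_0$ is taken sufficiently large. Recall that $b=1/(1-x)$ and $\mu\ge\alpha\lambda$, and put
$$d_*:=K/\sqrt{x-\alpha}+\Gamma.$$

*Proof of $\kappa\le\mu^{-d_*+C}$.* If $x=1$, then $d_*$ is a constant, and (5) with $d=0$ suffices.

Let $x<1$. Set $d_0:=D$ if $x\le1/2$, and $d_0:=0$ otherwise. In both cases $\Phi_{d_0}\le C$ and $d_0\ge K/\sqrt{x-\alpha}-C$.

Let $z_d:=\max(\Phi_d,b)$. By (4), $z_{d+1}\le z_d^{z_d}$, and therefore $z_{d+1}^2\le\exp(z_d^2)$. It follows that
$$\log^*\Phi_{d_0+j}\le\log^*b+j+C\qquad(j\ge0).$$
Together with $\Phi_{d_0}\le\lambda$, this provides a depth $d\ge d_*-C$ with $\Phi_d\le\lambda$. By (5) and (7), $\kappa\mu^d\le\log\lambda+1\le\mu$. □

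*Proof of $\kappa\ge\mu^{-d_*-C}$.* We first find a $q_1$-test at a depth $d_1$ such that
$$d_1\le\frac K{\sqrt{x-\alpha}}+C,\qquad q_1\ge q_0,\qquad\log^*q_1\ge\min(\log^*b,\log^*\lambda)-C.\tag{8}$$

*Case $x\le1/2$.* Take $g$ from Proposition 2, and let $\sigma^2:=x\|g\|_2^2\ge12q_0$. By Cauchy–Schwarz,
$$\mathbb E_1g^2\le\|L_D\|_2\|g\|_4^2\le C\le\lambda.$$
By Lemma 2(b), $J_1(g)$ has second moment $\sigma^2$ under $\mathbb P_0$. Under $\mathbb P_1$ it has mean $\sigma^2$ and variance at most $3\sigma^2$. Both error probabilities of $\mathbb 1\{J_1(g)>\sigma^2/2\}$ are thus at most $12/\sigma^2\le1/q_0$. This is a $q_0$-test at depth $D+1$. Since $b\le2$, Lemma 3 gives (8).

*Case $x>1/2$.* We use the better of two tests.

For the first, keep each edge of $t'$ with probability $1/(2x)$ and retain the root cluster. Under both hypotheses, this replaces $s'$ by $s'/(2x)$, and hence $x$ by $1/2$. Apply the test of the previous case and average over the percolation. This gives a $q_0$-test at bounded depth.

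The second uses only the root degrees $c$ and $c'$. Under $\mathbb P_1$, the difference $c-c'$ has mean $\lambda(s-s')$ and variance $\lambda(s+s'-2x)\le\lambda/b$. The event
$$|c-c'-\lambda(s-s')|\le2\sqrt{\lambda/b}$$
therefore has $\mathbb P_1$-probability at least $3/4$. All atoms of $\mathrm{Poi}(\lambda s)$ are at most $C/\sqrt\lambda$, so its $\mathbb P_0$-probability is at most $C/\sqrt{\min(b,\lambda)}$. The better of the two tests satisfies (8).

*Amplification.* As long as $q_j<\lambda^{1/3}$, apply Lemma 5 and set $q_{j+1}:=\exp(q_j^{1/5})$. Since $q_j\ge10^{10}$, we have $q_{j+1}^{1/10}\ge\exp(q_j^{1/10})$. Each step thus increases $\log^*(q_j^{1/10})$ by at least one. By (8), we reach a $\lambda^{1/3}$-test within $\Gamma+C$ steps.

One more application of Lemma 5 gives an $\exp(\lambda^{1/15})$-test at a depth $d\le d_*+C$. By (1) and (5),
$$\kappa\mu^d\ge\tfrac12\lambda^{1/15}-\log2-2\log(e\lambda)\ge1.$$

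The last assertion of the theorem follows because $0\le\Gamma\le\log^*\lambda$ and $(x/\alpha)^{K/\sqrt{x-\alpha}}\to1$ as $x\downarrow\alpha$. □

**Remark 2.** Near the threshold, the upper bound does not require large degrees. For every $\lambda>1/\alpha$ and $x\in(\alpha,1/2]$, taking $d=D$ in (5) and (7) gives $\kappa\le C(\lambda)\mu^{-K/\sqrt{x-\alpha}}$.

## IV. Test depth for graph alignment

In graphs with $n$ nodes, each node must be distinguished from about $n$ wrong candidates. This motivates the quantity $d(n)$, the smallest depth at which an $n$-test exists.

**Corollary 1.** *Let $\lambda\ge\lambda_0$ and $ss'>\alpha$. For all $n\ge n_0(\lambda,s,s')$,*
$$\Big|d(n)-\log_\mu\log n-\frac K{\sqrt{ss'-\alpha}}-\Gamma\Big|\le C,$$
*where $C$ is absolute.*

*Proof.* By (2), $\mathrm{Var}\,W=1/(\mu-1)$. Since $\lambda_0$ is large, $\mathbb P(W>1/2)>1/2>\mathbb P(W>2)$. By Theorem 1(ii), every large depth $d$ admits an $\exp(\kappa\mu^d/2)$-test but no $\exp(2\kappa\mu^d)$-test. Also $d(n)\to\infty$, by (1). Hence $d(n)=\log_\mu(\kappa^{-1}\log n)+O(1)$ for large $n$, and Theorem 2 applies. □

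**Remark 3.** One-sided testability implies that MPAlign achieves one-sided partial alignment in polynomial time [5, Theorem 3.10]. By Theorems 1 and 2, this applies whenever $ss'>\alpha$ and $\lambda\ge\lambda_0$.

## V. Conclusion and outlook

The log-likelihood ratio of correlated trees is $\kappa\mu^dW$ up to an $L^2$ error of order $\mu^{d/2}$, and this determines the optimal error exponents. At large fixed degree, $\kappa$ vanishes at Otter's threshold faster than any power of $ss'-\alpha$, at the rate given by Theorem 2.

We have not optimized $\lambda_0$, and the value our proof gives is very large. We do not determine the critical behavior of $\kappa$ at small degrees, or whether the bounded error term in Theorem 2 converges as $ss'\downarrow\alpha$.

## References

[1] J. Maier and L. Massoulié, "Asymmetric tree correlation testing for graph alignment," IEEE Information Theory Workshop (2023).

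[2] L. Ganassali, L. Massoulié and M. Lelarge, "Correlation detection in trees for planted graph alignment," arXiv:2107.07623.

[3] G. Piccioli, G. Semerjian, G. Sicuro and L. Zdeborová, "Aligning random graphs with a sub-tree similarity message-passing algorithm," arXiv:2112.13079.

[4] L. Ganassali, L. Massoulié and G. Semerjian, "Statistical limits of correlation detection in trees," arXiv:2209.13723.

[5] J. Maier and L. Massoulié, "Asymmetric graph alignment and the phase transition for asymmetric tree correlation testing," arXiv:2504.02299.

[6] C. Mao, Y. Wu, J. Xu and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," arXiv:2209.12313.

[7] J. Cheng, Z. Wang and L. Ying, "Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing," arXiv:2611.02281.

[8] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: a toy model," J. Stat. Phys., vol. 156 (2014).

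[9] X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits and Z. Shi, "The Derrida–Retaux conjecture on recursive models," arXiv:1907.01601.

[10] Y. Hu, B. Mallein and M. Pain, "An exactly solvable continuous-time Derrida–Retaux model," arXiv:1811.08749.

[11] K. B. Athreya and P. E. Ney, *Branching Processes*, Springer (1972).

[12] R. Otter, "The number of trees," Ann. of Math., vol. 49 (1948).

[13] C. Goldschmidt and M. Przykucki, "Parking on a random tree," arXiv:1610.08786.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).

[15] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," Comm. Math. Phys., vol. 74 (1980).

[16] K. Panagiotou and B. Stufler, "Scaling limits of random Pólya trees," arXiv:1502.07180.

[17] J. B. Martin, "Linear growth for greedy lattice animals," Stochastic Process. Appl., vol. 98 (2002).

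## Appendix

### A. Poisson integrals

Let $\eta$ be a Poisson process with finite intensity $\Lambda$ on a countable set. Write $\eta^{(j)}$ for the counting measure of its ordered $j$-tuples of distinct points. For $h\in L^2(\Lambda^k)$, define
$$I_k^\eta(h):=\sum_{B\subset[k]}(-1)^{k-|B|}\iint h(z)\,\eta^{(|B|)}(dz_B)\,\Lambda^{k-|B|}(dz_{B^c}).$$
We use two standard facts [14, Ch. 12 and 18].

**(P1)** $\mathbb E[I_k^\eta(h)I_l^\eta(h')]=\mathbb 1_{k=l}\sum_{\sigma\in\mathfrak S_k}\langle h,h'\circ\sigma\rangle_{L^2(\Lambda^k)}$. These integrals, for $k\ge0$, span a dense subspace of the square integrable functions of $\eta$.

**(P2)** For finitely supported $h_1,\dots,h_p$,
$$\mathbb E\prod_{r=1}^pI_k^\eta(h_r)=\sum_\pi\int(h_1\otimes\dots\otimes h_p)_\pi\,d\Lambda^{|\pi|}.$$
Here $\pi$ runs over the partitions of $[p]\times[k]$ whose blocks have at least two elements and meet each row $\{r\}\times[k]$ at most once. The subscript $\pi$ means that the variables within each block are identified.

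Under $\mathbb P_1$, the common and exclusive children of the two roots form a single Poisson process $\eta$ on $\mathcal X_d^2\sqcup\mathcal X_d\sqcup\mathcal X_d$. Its intensity $\Lambda$ has the three parts $\mu\mathbb P_{1,d}$, $\lambda s(1-s')\nu_d$ and $\lambda s'(1-s)\nu_d'$, where $\mathbb P_{1,d}$ is $\mathbb P_1$ truncated at depth $d$.

Lift a function of child trees of $t$ to this space by giving it the value 0 on points that belong only to $t'$. By the definition above, $I_k(h)$ is $I_k^\eta$ of the lift of $h$. The symmetric statement holds for $I_k'$.

*Proof of Lemma 2(a).* All points of $\mathcal X_d$ have positive mass, so the sums defining $J_k$ converge absolutely. By truncation and Fatou's lemma, we may assume that the $g_i$ are finitely supported.

For $a=(r,i)\in[p]\times[k]$, put $g_a:=g_i$. Applying (P2) to each of the two independent trees, and using $s,s'\le1$, we get
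$$\mathbb E_0J_k^p\le\sum_{\pi,\pi'}\lambda^{|\pi|+|\pi'|}\int\prod_a|g_a(u_{\pi(a)},v_{\pi'(a)})|\,d\nu_d^{|\pi|}(u)\,d(\nu_d')^{|\pi'|}(v).$$
Here $\pi(a)$ and $\pi'(a)$ are the blocks containing $a$. Let $l_a,l_a'\in[2,p]$ be their sizes, so that $|\pi|+|\pi'|=\sum_a(1/l_a+1/l'_a)$.

Apply Hölder's inequality to each $u$-variable and then to each $v$-variable, with the block size as exponent. The term indexed by $(\pi,\pi')$ is at most
$$\prod_a\lambda^{1/l_a+1/l_a'-1}\,\Big\|\,\|g_a(u,v)\|_{L^{l_a}(\nu_d(du))}\Big\|_{L^{l_a'}(\nu_d'(dv))},$$
once the normalization $\lambda^{-pk}$ of $J_k^p$, dropped in the previous display, is included.

If $l_a=l_a'=2$, the factor indexed by $a$ is $\|g_a\|_2$. Otherwise $1/l_a+1/l_a'\le5/6$, and the factor is at most $\lambda^{-1/6}\|g_a\|_p$. There are at most $(pk)^{2pk}$ pairs of partitions, and each $g_i$ occurs $p$ times. Taking $p$-th roots concludes. □

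*Proof of Lemma 2(b).* The first identity follows by applying (P1) to each tree.

Under $\mathbb P_1$, let $G(z,z')$ be the lift of $g$, taking its first argument from $z$ and its second from $z'$. Then
$$\lambda J_1(g)=\iint G\,d(\eta-\Lambda)\,d(\eta-\Lambda)=I_2^\eta(G)+\int G(z,z)\,\eta(dz).$$
By (P1), the two terms are uncorrelated. The first is centered, with variance at most $2\|G\|^2_{L^2(\Lambda^2)}=2\lambda^2x\|g\|_2^2$. The second has mean $\mu\mathbb E_1g$ and variance $\mu\mathbb E_1g^2$. Dividing by $\lambda$ gives the claims. □

*Proof of Proposition 1.* Start from the constant function 1 at depth 0. For $\beta$ with child trees $\gamma_1,\dots,\gamma_k$, define
$$f_{d+1,\beta}:=\Big((\lambda s)^k\prod_\gamma m_\gamma!\Big)^{-1/2}I_k(f_{d,\gamma_1}\otimes\dots\otimes f_{d,\gamma_k}).$$
Define $f'_{d+1,\beta}$ likewise for $t'$. By (P1) and induction, these families are orthonormal bases of $L^2(\nu_{d+1})$ and $L^2(\nu'_{d+1})$.

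We claim that
$$\mathbb E_1[f_{d,\beta}(t)f'_{d,\beta'}(t')]=\mathbb 1_{\beta=\beta'}\,x^{(|\beta|-1)/2}.\tag{9}$$
This is clear for $d=0$. If it holds at depth $d$, the lifts of $f_{d,\gamma}$ and $f'_{d,\gamma'}$ have inner product $\mu\mathbb 1_{\gamma=\gamma'}x^{(|\gamma|-1)/2}$ in $L^2(\Lambda)$. Since $\mu/\sqrt{\lambda s\cdot\lambda s'}=\sqrt x$, applying (P1) to $\eta$ gives (9) at depth $d+1$.

Set $\varphi_{d,\beta}:=x^{(|\beta|-1)/2}f_{d,\beta}\otimes f'_{d,\beta}$. Orthogonality, the norms and (6) follow from the definitions. By (4), the series $\sum_\beta\varphi_{d,\beta}$ converges in $L^2$.

The bilinear forms $\mathbb E_1[h(t)h'(t')]$ and $\mathbb E_0[h(t)h'(t')\sum_\beta\varphi_{d,\beta}]$ are both bounded on $L^2(\nu_d)\times L^2(\nu_d')$. By (9) they agree on the bases, hence everywhere. Taking indicators of single trees gives $L_d=\sum_\beta\varphi_{d,\beta}$. □

### B. The passage time

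We prove Lemma 3. The inverse square root law for crossing a bottleneck is classical [15]. We need it with a bounded error, for the non-autonomous recursion (3). All constants depend only on $V$.

Since $x>\alpha$, we have $F_d\uparrow\infty$, so $1\le D<\infty$. By (3), $F_D\le e^{V+Q(1/2)}$. Hence the numbers $v_d:=\log F_d$, for $d\le D$, lie in a fixed interval $[\log\alpha,C]$. Define
$$\delta:=1+\log x+Q(x),\qquad h(v):=e^v-1-v+\delta,\qquad\zeta_d:=Q(x)-Q_d(x).$$
Letting $d\to\infty$ in (3) at $x=\alpha$ shows that $\delta$ vanishes there. Its derivative $1/x+Q'(x)$ is smooth and at least 2 on $[\alpha,1/2]$. Therefore $\delta>0$ and
$$\pi\sqrt{2/\delta}=K/\sqrt{x-\alpha}+O(1).\tag{10}$$
The recursion (3) now reads $\Delta_d:=v_{d+1}-v_d=h(v_d)-\zeta_d$.

*The perturbation is summable.* Trees outside $\mathcal X_d$ have more than $d$ nodes, and $0.55<\sqrt\alpha$. Thus
$$0\le\zeta_d\le1.1^{-d}Q(0.55).$$
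By (3), we also have $\Delta_0\ge\alpha$ and
$$\Delta_{d+1}\ge F_{d+1}-F_d\ge F_d\Delta_d\ge F_d(\alpha)\Delta_d.$$
As $F_d(\alpha)\to1$, this gives $\Delta_d\ge1.05^{-d}/C$. So $a_d:=\zeta_d/h(v_d)$ lies in $[0,1)$, and $\sum_da_d\le\sum_d\zeta_d/\Delta_d\le C$.

*A coordinate that counts steps.* On $[\log\alpha,C]$, the function $h(v)$ is comparable to $\delta+v^2$, and $h'(v)^2=O(h(v))$. For $v=v_d$ and $y\in[0,1]$, Taylor's formula gives
$$\omega(y):=\frac{h(v+yh(v))}{h(v)}=1+yh'(v)+O(h(v)).$$
Convexity gives $\omega(y)\ge1+yh'(v)\ge\alpha$. Consequently,
$$1/\omega(y)=1-yh'(v)+O(h(v)),\qquad\log\omega(y)=yh'(v)+O(h(v)).$$
For $\Psi(v):=\int_0^vdu/h(u)+\frac12\log h(v)$, it follows that
$$\Psi(v_{d+1})-\Psi(v_d)=\int_0^{1-a_d}\frac{dy}{\omega(y)}+\frac12\log\omega(1-a_d)=1+O\big(a_d+h(v_d)\big).$$
Since $\sum_{d<D}h(v_d)=v_D-v_0+\sum_{d<D}\zeta_d\le C$, summing gives
$$D-i=\Psi(v_D)-\Psi(v_i)+O(1)\qquad(0\le i\le D).\tag{11}$$

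*The value of $D$.* We have $v_0<-1/2$ and $v_D\ge1$, and $h$ is bounded away from 0 outside $(-1/2,1/2)$. So (11) gives $D=\int_{-1/2}^{1/2}du/h(u)+O(1)$.

Put $h_0(u):=\delta+u^2/2$. On this interval, $h=h_0+u^3/6+O(u^4)$ and $h$ is comparable to $h_0$. Hence
$$\frac1h=\frac1{h_0}-\frac{h-h_0}{h_0^2}+\frac{(h-h_0)^2}{h_0^2h}=\frac1{h_0}-\frac{u^3}{6h_0^2}+O(1).$$
The odd term integrates to zero. So $D=\pi\sqrt{2/\delta}+O(1)$, and (10) gives the claimed value.

*The products.* Let $i<D$ with $v_i>0$. Since $h(u)\ge u^2/2$ for $u\ge0$, equation (11) gives
$$D-i\le2/v_i+\log(1/v_i)+C\le C'/v_i.$$
Thus $v_i\le C'/(D-i)$ for every $i<D$. Any $\ell$ of these numbers sum to at most $C'\sum_{j\le\ell}1/j\le2C'\log(\ell+1)$. Exponentiating completes the proof. □

### C. Trees without overflow

We prove Lemma 4, again with constants depending only on $V$. Give $\beta\in\mathcal X_d$ the probability $\mathbb B_d(\beta):=x^{|\beta|}/F_d$. We must show that $\mathbb B_D(y(\beta)=0)\ge1/2$.

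Call a set of nodes *rooted* if it is empty, or if it is connected and contains the root. Write $c(v)$ for the number of children of $v$. Induction on the tree gives
$$y(\beta)=\max_{S\text{ rooted}}\ \sum_{v\in S}\big(\chi(c(v))-1\big).\tag{12}$$

*The skeleton.* We use the decomposition of Pólya trees from [16]. Under $\mathbb B_{d+1}$, the multiplicities $m_\gamma$ are independent geometric variables with ratios $x^{|\gamma|}$. Comparing generating functions, we may write $m_\gamma=\sum_{j\ge1}jP_{\gamma,j}$, with independent $P_{\gamma,j}\sim\mathrm{Poi}(x^{j|\gamma|}/j)$.

The terms $j=1$ contribute $N\sim\mathrm{Poi}(F_d)$ independent child trees of law $\mathbb B_d$. The terms $j\ge2$ contribute an independent forest, whose number of nodes $Y$ satisfies
$$\mathbb E[1.1^Y]=e^{Q_d(1.1x)-Q_d(x)}\le e^{Q(0.55)}.$$

Repeat this decomposition inside the $N$ child trees. The nodes reached in this way, together with the root, form the *skeleton*. Each skeleton node $v$ has a load $M_v:=N_v+Y_v$, which is 0 at the last level.

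The numbers of children of $v$ and of the nodes in its forest sum to $M_v$, and $\chi$ is superadditive. So if $S$ is rooted and $S'$ is its intersection with the skeleton,
$$\sum_{v\in S}\chi(c(v))\le\sum_{v\in S'}\chi(M_v).\tag{13}$$

*One load value at a time.* As for greedy lattice animals [17], we treat the different sizes of weights separately. Fix $k\ge2$ and put $\theta:=k^{-4}$. For a tree of law $\mathbb B_d$, let $X_d$ be the maximum of $\sum_{v\in S'}(\mathbb 1_{M_v=k}-\theta)$ over rooted subsets $S'$ of the skeleton. Then $X_0=0$ and
$$X_{d+1}\overset{(d)}{=}\Big(\mathbb 1_{N+Y=k}-\theta+\sum_{i=1}^NX_d^{(i)}\Big)_+,$$
where the $X_d^{(i)}$ are independent copies of $X_d$, independent of $(N,Y)$.

Let $u_d:=\mathbb Ee^{X_d}-1$. Suppose that $d<D$ and $Vu_d\le\theta/2$, so that in particular $u_d\le1$. For $z\ge0$ we have $e^{(z-\theta)_+}-1\le e^{-\theta}(e^z-1)$. Hence
$$u_{d+1}\le e^{-\theta}\big(e^{F_du_d}-1\big)+2\,\mathbb E[2^N\mathbb 1_{N+Y=k}].$$
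The last term is at most $2\cdot1.1^{-k}\,\mathbb E[2.2^N]\,\mathbb E[1.1^Y]\le C\,1.1^{-k}$. Using $e^z-1\le ze^z$ and $F_du_d\le\theta/2$ in the first term, we get
$$u_{d+1}\le e^{-\theta/2}F_du_d+C\,1.1^{-k}.\tag{14}$$

Take $C$ at least as large as the constant in Lemma 3, and define
$$\varepsilon_k:=C\,1.1^{-k}\sum_{\ell\ge0}e^{-\ell/(2k^4)}(\ell+1)^C.$$
The sum grows polynomially in $k$, so $\varepsilon_k$ decays exponentially. Choose $k_0\ge1$ such that
$$\sum_{k>k_0}k^4\varepsilon_k\le\frac1{2V}.$$

Let $k>k_0$, so that $V\varepsilon_k\le\theta/2$. If $u_0,\dots,u_d\le\varepsilon_k$ with $d<D$, then (14) holds at all these depths. Unrolling it from $u_0=0$ and using the product bound of Lemma 3 gives
$$u_{d+1}\le C\,1.1^{-k}\sum_{\ell=0}^de^{-\theta\ell/2}\prod_{j=d-\ell+1}^dF_j\le\varepsilon_k.$$
By induction, $u_D\le\varepsilon_k$. Since $X_D$ is an integer multiple of $\theta$, Markov's inequality gives $\mathbb P(X_D>0)\le u_D/\theta\le k^4\varepsilon_k$.

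*Conclusion.* With probability at least $1/2$, we therefore have $X_D=0$ for all $k>k_0$ simultaneously. On this event, every rooted subset $S'$ of the skeleton satisfies
$$\sum_{v\in S'}\chi(M_v)\le\sum_{k>k_0}k^2\,k^{-4}|S'|\le|S'|.$$
By (12) and (13), this implies $y(\beta)=0$. □
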